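# On the Influence of a Single Reviewer in Unanimous Peer Review

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategyproof peer review, as formalized by Xu, Zhao, Shi, Zhang and Shah, shields a paper from the reviewers who are known to be conflicted with it. It does not address undeclared friends and rivals. We ask how far one reviewer must be able to move a paper in the final ranking of $n$ papers, when the aggregation rule is deterministic and respects unanimous opinions. With enough reviewers, the answer is $\sqrt n$ up to logarithmic factors. We first construct rules under which no reviewer can ever move any paper by more than $O(\sqrt n\log^8 n)$ positions. They are pairwise unanimous when polynomially many reviewers rank all papers, and group unanimous on every sufficiently redundant review graph. We then prove that on every connected review graph, with any number of reviewers, every group unanimous rule lets some reviewer move a paper by at least $\sqrt{(n+1)/3}$ positions. Finally, under total rankings, pairwise unanimous rules that use only pairwise tallies always allow moves of order $n$.

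## 1. Introduction

Peer review asks competitors to evaluate one another, and experiments show that competition leads to strategic evaluations (Balietti et al., 2016). Xu et al. (2018) study this problem for conferences. They take a graph of conflicts between reviewers and papers as given, and require that no reviewer can change the position of a paper with which she has a conflict. To exclude rules that ignore the reviews, they also require a form of unanimity.

This guarantee covers only the conflicts that the program chairs know about. A reviewer may also care about a friend's paper, or about a paper that competes with her next project. No useful rule can make every position independent of every reviewer, but a rule could keep each of these dependencies small. This leads to our question:

> *Under a rule that respects unanimous opinions, how many positions must a single reviewer be able to move a paper?*

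We call the largest such move the *influence* of the rule. A rule of influence $\delta$ is strategyproof up to $\delta$ positions for all conflict graphs simultaneously.

Two answers seem plausible. Each of $m$ reviewers has weight $1/m$ in an average score, so one might expect the influence to fall to a single position as $m$ grows. On the other hand, all papers can have nearly the same score, and then a tiny change reorders all of them. So one might expect the influence to remain of order $n$.

We show that the correct order is $\sqrt n$, up to logarithmic factors. Our positive results rest on a way of sorting integer scores in which a unit change of one score moves every paper by at most $O(\sqrt n\log^8 n)$ positions. We combine it with two ways of turning reviews into scores. The resulting rules are deterministic, and their guarantees hold for every profile of reviews. They need polynomially many reviewers and are not computationally efficient. Their role is to determine what is possible.

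We then prove a nearly matching negative result. It needs only group unanimity, the weaker of the two efficiency notions of Xu et al., and a connected review graph. It does not depend on the number of reviewers or on their loads. For 911 papers, the size of the ICLR 2018 data in that work, it says that at some profile one reviewer can move a paper by at least 18 positions, however many reviewers are recruited.

## 2. Related Work

Work on strategyproof, or impartial, peer evaluation limits the effect of an agent on her own outcome. It covers selection (Alon et al., 2011; Holzman and Moulin, 2013) and ranking (Kahng et al., 2018; Xu et al., 2018; Cembrano et al., 2023).

The closest work is that of Xu et al. They define the *influence graph* of a rule, which joins a reviewer to every paper whose position she can change. They prove that under total rankings, pairwise unanimity forces some reviewer to be joined to all papers. They conjecture a similar impossibility for group unanimity on connected review graphs. Cembrano et al. show that, for at least five agents, impartiality is compatible with returning a ranking on which everyone agrees, but not with pairwise unanimity. These statements concern which edges the influence graph must have. Our question concerns the size of the moves along those edges. We know of no earlier lower bound on this size that grows with $n$ for every number of reviewers, and of no deterministic pairwise unanimous rule for total rankings with influence $o(n)$.

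Continuity of aggregation is a classical subject. Chichilnisky (1982) proves a topological impossibility, and Baigent (1987) and Muto and Sato (2016) prove discrete counterparts for exact proximity axioms. In machine learning, stable rankings have been obtained by randomizing the output (Devic et al., 2024) or by returning a set of rankings (Liang et al., 2025). Sakaue et al. (2026) study the sensitivity of single-winner rules. We ask for one deterministic ranking and measure how far its entries move.

Our proofs borrow several ideas. Combining a fixed point with concentration is familiar from Lipschitz games (Azrieli and Shmaya, 2013). Making a random choice, showing that its failures form small clusters, and repairing each cluster separately is the strategy of Beck (1991). We also use the stability of greedy matching under insertion of a vertex (Karp et al., 1990), widest paths as in Schulze (2011), and cancelling pairs of ballots as in McGarvey (1953).

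## 3. Problem setting

We use the model of Xu et al. There are $n\ge2$ papers and $m$ reviewers, and we write $[n]=\{1,\dots,n\}$. The *review graph* assigns a set $\mathcal P_i\subseteq[n]$ of papers to each reviewer $i\in[m]$, who reports a strict ranking of $\mathcal P_i$. The reports form a *profile* $\boldsymbol\pi$. A *rule* $f$ is a deterministic map from profiles to rankings of all papers. We let $f_j(\boldsymbol\pi)$ denote the position of paper $j$, with position 1 the best. A rule is *anonymous* if permuting the reports does not change its output.

The *review-relation graph* $\mathcal H$ joins two papers if they share a reviewer. We call the review graph

- *connected* if $\mathcal H$ is connected;
- *complete* if $\mathcal P_i=[n]$ for all $i$;
- *$r$-redundant* if any two papers that share a reviewer share at least $r$ reviewers.

### 3.1 Influence

Two profiles are *adjacent* if they differ in the report of at most one reviewer.

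**Definition 3.1 (Influence).** The influence of a rule $f$ is
$$\operatorname{Inf}(f)=\max\big\{|f_j(\boldsymbol\pi)-f_j(\boldsymbol\pi')| : j\in[n],\ \boldsymbol\pi,\boldsymbol\pi'\text{ adjacent}\big\}.$$

Thus one reviewer can change the decision on a paper only if that paper lies within $\operatorname{Inf}(f)$ positions of the acceptance cutoff.

### 3.2 Efficiency (unanimity)

A nonempty proper subset $S$ of the papers is *unanimous* in a profile if every reviewer ranks all her papers in $S$ above all her papers outside $S$.

**Definition 3.2 (Group unanimity, GU).** A rule is GU if, whenever $S$ is unanimous, it places $j$ above $l$ for all $j\in S$ and $l\notin S$ that are joined in $\mathcal H$.

**Definition 3.3 (Pairwise unanimity, PU).** A rule is PU if it places $j$ above $l$ whenever they are joined in $\mathcal H$ and all their common reviewers rank $j$ above $l$.

PU implies GU. On the complete review graph, PU is the Pareto principle. There, GU in turn implies *weak unanimity*: if all reviewers report the same ranking, then that ranking is returned.

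## 4. Positive Theoretical Results and Algorithm

### 4.1 The Count-and-Spread Algorithm

The algorithm has two stages. *Counting* converts a profile into a vector of integer scores in
$$X=\{0,1,\dots,3n^2\}^n.$$
It ensures that one reviewer changes this vector by at most 2 in $\ell_1$ norm, while unanimous opinions create score gaps of at least $\sqrt n$. *Spreading* converts the scores into a ranking. Ordinary sorting is unsuitable for this, since a unit change can carry a paper past $n-1$ tied papers. Our main technical result provides a replacement.

**Theorem 4.1.** There is an absolute constant $C$ such that for every $n\ge2$ there is a map $g$ from $X$ to rankings of $[n]$ with the following properties.

1. If $x_j\ge x_l+\sqrt n$, then $g(x)$ places $j$ above $l$.
2. For all $x,y\in X$ and $j\in[n]$, we have $|g_j(x)-g_j(y)|\le C\sqrt n\,(\ln n)^8\,\|x-y\|_1$.

The map $g$ adds a slowly varying perturbation to the scores and then sorts them. The perturbation ensures that at every $x$, only about $\sqrt n$ perturbed scores lie in any unit interval. A random perturbation achieves this at most points, and the work lies in repairing the others. The proof is in Section 6.1.

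We give two counting procedures. The first, for the complete review graph, lets the reviewers take turns picking tokens.

> **Algorithm 1: Count-and-Spread for total rankings**
>
> 1. Let $M=\lceil\sqrt n\rceil$. Create a token $(h,j,q)$ for all $h,j\in[n]$ and $q\in[M]$.
> 2. A reviewer *accepts* $(h,j,q)$ if $j=h$ or she ranks $j$ above $h$. She orders the tokens she accepts by increasing $h$, then by her ranking of $j$ (best first), then by increasing $q$.
> 3. Sort the reports by a fixed order on rankings. In this order, each reviewer takes her first accepted token that is still available, if there is one.
> 4. Let $x_j$ be the number of taken tokens of the form $(\cdot,j,\cdot)$. Return $g(x)$.

The second procedure handles a connected, redundant review graph.

> **Algorithm 2: Count-and-Spread for general assignments**
>
> 1. Let $W=3n^3$. Fix pairwise disjoint committees, one for each edge of $\mathcal H$, each consisting of $W$ reviewers of both its endpoints. Fix a bijection $o:[n]^2\to\{0,\dots,n^2-1\}$.
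> 2. For each orientation $(j,l)$ of an edge, let $p(j,l)$ be the number of its committee members who rank $j$ above $l$.
> 3. For $j\ne h$, let $\beta(j,h)$ be the maximum, over paths from $j$ to $h$ in $\mathcal H$, of the smallest value of $p$ along the path. Set $\beta(j,j)=W$.
> 4. Let $x_j=\sum_{h\in[n]}\big\lfloor(\beta(j,h)+o(j,h))/n^2\big\rfloor$. Return $g(x)$.

If $\mathcal H$ is disconnected, we give each component a fixed block of consecutive positions. We then run Algorithm 2 within each component that has at least two papers.

**Theorem 4.2.**

(a) If the review graph is complete and $m\ge n^2\lceil\sqrt n\rceil$, then Algorithm 1 is anonymous and PU, and its influence is at most $2C\sqrt n(\ln n)^8$.

(b) If the largest component of $\mathcal H$ has $k\ge2$ papers and the review graph is $2k^5$-redundant, then Algorithm 2 is GU, and its influence is at most $2C\sqrt k(\ln k)^8$.

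The proof is in Section 6.2.

**Remark.** Neither algorithm takes a conflict graph as input. Part (b) places no restriction on reviewer loads, and it applies to any assignment once each reviewer is replicated often enough.

### 4.2 Weak Unanimity

Below group unanimity, the problem becomes easy.

**Proposition 4.3.** On the complete review graph with $m\ge2n+1$, some weakly unanimous rule has influence 1.

The proof is in Section 6.3.

## 5. Negative Theoretical Results

We now show that Theorem 4.2 is optimal up to its logarithmic factor. Table 1 summarizes all our bounds.

| Unanimity | Setting | Least possible influence | Reference |
|---|---|---|---|
| Group | Connected, any $m$ | $\ge\sqrt{(n+1)/3}$ | Theorem 5.1 |
| Pairwise | Complete, rule uses only tallies | $\ge(n-1)/6$ | Proposition 5.2 |
| Group | At most $\lambda$ reviews per paper, $\mathcal H$ of diameter $\Delta$ | $\ge(n-1)/(2\lambda\Delta)$ | Proposition 5.3 |
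| Pairwise | Complete, $m\ge n^2\lceil\sqrt n\rceil$ | $O(\sqrt n\log^8n)$ | Theorem 4.2(a) |
| Group | $2n^5$-redundant | $O(\sqrt n\log^8n)$ | Theorem 4.2(b) |
| Weak | Complete, $m\ge2n+1$ | $1$ | Proposition 4.3 |

*Table 1: Lower bounds (first three rows) and upper bounds (last three rows).*

### 5.1 Group Unanimity Forces Square-Root Influence

**Theorem 5.1.** Let $\mathcal K$ be a component of $\mathcal H$ with $k\ge2$ papers, and let $f$ be GU. Then there are adjacent profiles $\boldsymbol\pi,\boldsymbol\pi'$ with
$$\frac1k\sum_{j\in\mathcal K}\big(f_j(\boldsymbol\pi)-f_j(\boldsymbol\pi')\big)^2\ \ge\ \frac{k+1}{3}.$$
Moreover,
$$\operatorname{Inf}(f)\ \ge\ \sqrt{\frac{k^2-1}{3\min\{m,k-1\}}}\ \ge\ \sqrt{\frac{k+1}3}.$$

The proof, in Section 6.4, finds a random profile that is driven by only $k-1$ independent coins and gives all $k$ papers the same expected position. The realized positions are distinct, so they must fluctuate on the scale $k$. Some coin must then account for a move of order $\sqrt k$.

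**Remarks.** Theorems 4.2 and 5.1 together show that on a sufficiently redundant review graph, the least influence of a GU rule is $\widetilde\Theta(\sqrt k)$, where $k$ is the size of the largest component. Up to logarithmic factors, no other feature of the assignment matters. With enough total rankings, strengthening GU to PU and adding anonymity costs at most a polylogarithmic factor.

The bound concerns realized positions. Returning the total ranking of a uniformly random reviewer limits the change in each *expected* position to $(n-1)/m$. However, every realization of that lottery has influence $n-1$.

### 5.2 Rules Based on Pairwise Tallies

The *tally* of an ordered pair $(j,l)$ is the number of reviewers who rank $j$ above $l$. The Borda, Copeland and Kemeny rules with fixed tie-breaking depend only on the tallies. No rule of this kind comes close to Theorem 4.2(a).

**Proposition 5.2.** On the complete review graph with $m\ge2$, every PU rule that depends only on the tallies has influence at least $(n-1)/6$.

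### 5.3 Few Reviews per Paper

The redundancy assumption in Theorem 4.2(b) cannot simply be dropped.

**Proposition 5.3.** Suppose that each paper has at most $\lambda$ reviewers and that $\mathcal H$ has a component with $k\ge2$ papers and diameter $\Delta$. Then every GU rule has influence at least $(k-1)/(2\lambda\Delta)$.

With constant $\lambda$ and logarithmic diameter, the influence is therefore nearly linear. The two propositions are proved in Sections 6.5 and 6.6.

## 6. Proofs

### 6.1 Proof of Theorem 4.1

Write $d(x,y)=\|x-y\|_1$, $N=3n^3$ and $\Lambda=\ln(N+1)>3$. Any $x,y\in X$ are joined by $d(x,y)$ unit steps within $X$.

Call a map $s:X\to\mathbb R^n$ *$L$-Lipschitz* if $|s_j(x)-s_j(y)|\le L\,d(x,y)$ for all $j,x,y$. Call it *$(a,D)$-spread* if for every $x\in X$ and $u\in\mathbb R$, at most $aD$ indices $j$ satisfy $s_j(x)\in[u,u+a)$. The following lemma passes from one scale to a finer one.

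**Lemma 6.1.** Let $1\le b\le a\le\sqrt n$ and
$$bD\ge200\max\{\Lambda\sqrt n,\ a^2\Lambda^2\}.\tag{1}$$
If $s$ is $(a,D)$-spread, then there is a 2-Lipschitz map $\eta:X\to[0,a]^n$ such that $s+\eta$ is $(b,120D)$-spread.

We prove the lemma in Section 6.1.1. For $r\ge0$ set
$$a_r=\max\Big\{1,\ \frac{\sqrt n}{\Lambda}\,200^{-2^r}\Big\},\qquad D_r=120^r\cdot200\Lambda\sqrt n,$$
and let $R$ be the least index with $a_R=1$. If $R\ge1$, then $a_{R-1}>1$ gives $200^{2^R}<n$. Hence $2^R\le\Lambda$ in all cases.

The map $s^0(x)=x$ is 1-Lipschitz. It is $(a_0,D_0)$-spread because $a_0D_0\ge n$. For $r<R$ we have $a_{r+1}D_r\ge200\Lambda\sqrt n$ and
$$a_{r+1}D_r\ge200\,n\,200^{-2^{r+1}}=200\,a_r^2\Lambda^2.$$
We may therefore apply the lemma with $(a,b,D)=(a_r,a_{r+1},D_r)$ for $r=0,\dots,R-1$. The resulting map $s$ is $(1,D_R)$-spread and $L$-Lipschitz with $L=2R+1$. It also satisfies
$$0\le s_j(x)-x_j\le\sum_{r<R}a_r<\sqrt n.$$

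Let $g(x)$ rank the papers by decreasing $s_j(x)$, with ties broken by index. The last display gives property 1.

For property 2 it suffices to consider $d(x,y)=1$. A paper $l$ can change its order relative to $j$ only if $|s_l(x)-s_j(x)|\le2L$. This range is covered by $4L+1$ half-open unit intervals, so
$$|g_j(x)-g_j(y)|\le(8R+5)\,120^R\cdot200\Lambda\sqrt n=O(128^R\Lambda\sqrt n)=O(\Lambda^8\sqrt n).$$
Since $\Lambda=O(\ln n)$, the theorem follows. ∎

#### 6.1.1 Proof of Lemma 6.1

Set
$$K=bD,\qquad \sigma=(8\Lambda)^{-1/2},\qquad \rho=a/\sigma,\qquad t=\lceil\sqrt n\rceil.$$
Let $\phi(x)\in\{0,1\}^N$ have coordinates $\mathbf 1[x_j\ge q]$ for $j\in[n]$ and $q\in[3n^2]$. Then $\|\phi(x)-\phi(y)\|_2^2=d(x,y)$. Consequently, a $d$-ball of radius $r$ has at most $(N+1)^r=e^{r\Lambda}$ points. Also $|X|\le e^{n\Lambda}$.

**Step 1: a random perturbation.** For each paper $j$, draw $\theta_j$ uniformly from $[0,2a)$ and $\gamma_j$ from $\mathcal N(0,\sigma^2I_N)$, all independently. Define
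$$\xi_j(x)=\operatorname{dist}\big(\theta_j+\langle\gamma_j,\phi(x)\rangle,\ 2a\mathbb Z\big)\in[0,a].$$
The map $\xi$ is 1-Lipschitz if all $nN\le e^{2\Lambda}$ Gaussian entries lie in $[-1,1]$. This fails with probability at most $2e^{2\Lambda}e^{-4\Lambda}<1/4$.

A *cell* is an interval $[wb,(w+1)b)$ with $w\in\mathbb Z$. A point $x$ is *crowded* for $\xi$ if some cell contains $s_j(x)+\xi_j(x)$ for more than $20K$ indices $j$.

The *tube* of points $x^1,\dots,x^r$ is the set of $x\in X$ for which $\phi(x)$ is at Euclidean distance less than $\rho$ from the affine hull of $\phi(x^1),\dots,\phi(x^r)$. A sequence is *free* if each point after the first lies outside the tube of its predecessors.

**Step 2: a free sequence is rarely crowded.** We claim that for every fixed free sequence,
$$\Pr[x^1,\dots,x^r\text{ are all crowded}]\le e^{-8Kr}.\tag{2}$$

Let $\theta'_j=\theta_j+\langle\gamma_j,\phi(x^1)\rangle\bmod 2a$. These variables are uniform, mutually independent, and independent of the $\gamma_j$. With $v_q=\phi(x^q)-\phi(x^1)$, we have
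$$\xi_j(x^q)=\operatorname{dist}\big(\theta'_j+\langle\gamma_j,v_q\rangle,\ 2a\mathbb Z\big).$$
For $q=1$ these variables are independent and uniform on $[0,a]$.

For $q\ge2$, condition on all $\theta'_j$ and on all $\langle\gamma_j,v_{q'}\rangle$ with $q'<q$. This determines which earlier points are crowded. By freeness, $v_q$ has distance at least $\rho$ from the span of the earlier $v_{q'}$. So the variables $\theta'_j+\langle\gamma_j,v_q\rangle$ are conditionally independent Gaussians with standard deviation at least $\sigma\rho=a$. The density $\psi$ of such a Gaussian is unimodal and at most $1/(a\sqrt{2\pi})$. Comparing a sum with an integral on each side of the mode gives, for every $u$,
$$\sum_{w\in\mathbb Z}\psi(u+2aw)\le\frac1{2a}+\frac2{a\sqrt{2\pi}}\le\frac3{2a}.$$
Thus for every $q$, the variables $\xi_j(x^q)$ are conditionally independent with densities at most $3/a$.

Now fix a cell. Paper $j$ can land in it only if $s_j(x^q)$ lies in a certain half-open interval of length $a+b\le2a$. At most $2aD$ papers qualify, and each lands in the cell with probability at most $3b/a$. The number $Y$ of papers in the cell is therefore a sum of independent indicators with mean at most $6K$. Hence, conditionally,
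$$\Pr[Y>20K]\le e^{-20K}\,\mathbb E e^{Y}\le e^{-20K+6(e-1)K}\le e^{-9K}.$$
At most $n(a+2)\le e^\Lambda\le e^K$ cells can be reached. So $x^q$ is crowded with conditional probability at most $e^{-8K}$, which proves (2).

**Step 3: tubes are small.** We claim that if $r\le t$, then
$$\big|\{x\in X: x\text{ is within }d\text{-distance }3a\text{ of the tube of }x^1,\dots,x^r\}\big|\le e^K.\tag{3}$$

The affine hull has dimension at most $t-1\le\sqrt n$. The orthogonal projection of $\phi(X)$ onto it lies in a ball of radius $\sqrt N$ around $\phi(x^1)$. By the usual volume bound, this ball is covered by at most $(1+2\sqrt N)^{\sqrt n}\le e^{\Lambda\sqrt n}$ balls of radius 1.

If two points $x,y$ of the tube project into the same unit ball, then $\|\phi(x)-\phi(y)\|_2\le2\rho+2\le4\rho$. This gives $d(x,y)\le16\rho^2=128a^2\Lambda$. Hence the set in (3) is covered by at most $e^{\Lambda\sqrt n}$ $d$-balls of radius $128a^2\Lambda+3a\le131a^2\Lambda$. Its size is at most $\exp(\Lambda\sqrt n+131a^2\Lambda^2)$, which is at most $e^K$ by (1).

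**Step 4: crowded points form small clusters.** A *chain* is a free sequence of length $t$ in which each point after the first is within $d$-distance $3a$ of the tube of its predecessors. By (3) and the inequality $Kt\ge n\Lambda$, the number of chains is at most
$$e^{n\Lambda}e^{K(t-1)}\le e^{2Kt}.$$
By (2), the probability that some chain consists of crowded points is at most $e^{-6Kt}<1/4$. We may therefore fix a 1-Lipschitz outcome $\xi$ with no such chain.

Link two crowded points if their $d$-distance is at most $3a$, and call the connected components *clusters*. Every cluster $Q$ lies in the tube of fewer than $t$ points. To see this, start with any $x^1\in Q$. As long as the tube of the points chosen so far does not contain $Q$, some link of $Q$ leaves that tube, and we append its outer endpoint. Reaching length $t$ would produce a crowded chain, so the process stops earlier.

By (3), the set $U_Q=\{x\in X:d(x,Q)<a\}$ thus has at most $e^K$ points.

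**Step 5: repairing each cluster.** By (2) with $r=1$, a fresh copy of the random perturbation has a crowded point in $U_Q$ with probability at most $e^{-7K}<1/4$. So we may fix a 1-Lipschitz map $\xi^Q:X\to[0,a]^n$ for which no point of $U_Q$ is crowded. Define
$$\eta^Q_j(x)=\operatorname{median}\big\{\xi^Q_j(x)-d(x,Q),\ \ \xi_j(x),\ \ \xi^Q_j(x)+d(x,Q)\big\}.$$
As a median of 2-Lipschitz functions, this is 2-Lipschitz. It lies between $\xi_j(x)$ and $\xi^Q_j(x)$, and hence in $[0,a]$. It equals $\xi^Q_j$ on $Q$. It equals $\xi_j$ outside $U_Q$, because $|\xi_j-\xi^Q_j|\le a$.

Distinct clusters are more than $3a$ apart, so distinct sets $U_Q$ are more than $a\ge1$ apart. Let $\eta=\eta^Q$ on each $U_Q$, and let $\eta=\xi$ elsewhere. On any two points at distance 1, the map $\eta$ agrees with $\xi$ or with a single $\eta^Q$. Therefore $\eta$ is 2-Lipschitz.

It remains to count the indices $j$ for which $s_j(x)+\eta_j(x)$ lies in a given half-open interval of length $b$. Such an interval meets at most two cells. There are three cases.

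- If $x$ lies in no $U_Q$, then $\eta(x)=\xi(x)$ and $x$ is not crowded for $\xi$. The count is at most $40K$.
- If $x\in Q$, then $\eta(x)=\xi^Q(x)$ and $x$ is not crowded for $\xi^Q$. The count is at most $40K$.
- If $x\in U_Q\setminus Q$, then $x$ is crowded for neither map. Each value $s_j(x)+\eta_j(x)$ equals $s_j(x)+\xi_j(x)$ or $s_j(x)+\xi^Q_j(x)\pm d(x,Q)$. The shift $d(x,Q)$ is the same for all $j$, so each of these three forms contributes at most $40K$.

The count is always at most $120K=b\cdot120D$, as required. ∎

### 6.2 Proof of Theorem 4.2

By Theorem 4.1, it suffices to check three facts for each algorithm: the vector $x$ lies in $X$; adjacent profiles give vectors at distance at most 2; and $x_j\ge x_l+\sqrt n$ whenever the axiom requires $j$ above $l$.

*Proof of part (a).* Sorting the reports makes the rule anonymous. Also $x_j\le nM\le3n^2$.

Insert one report into a sequence of reports, and compare the runs with and without it. Just after the insertion, the longer run has taken the same tokens as the shorter run, plus at most one extra token. Each later reviewer preserves this relation. If she takes the extra token in the shorter run, then she takes at most one new token in the longer run. Otherwise she acts identically in both runs. Two adjacent profiles arise from a common sorted sequence by one insertion each, so their vectors are at distance at most 2.

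Every token $(h,h,q)$ is taken. Indeed, all reviewers accept it, so if it remained available, each of the $m\ge n^2M$ reviewers would have taken some other token. There are too few tokens for that.

Now suppose that all reviewers rank $j$ above $l$. A reviewer who takes a token $(h,l,\cdot)$ accepts and prefers all $M$ tokens $(h,j,\cdot)$, so these have already been taken. Hence each $h$ contributes at least as much to $x_j$ as to $x_l$. The index $h=j$ contributes $M$ to $x_j$ and nothing to $x_l$, since nobody accepts $(j,l,\cdot)$. Thus $x_j\ge x_l+M$.

*Proof of part (b).* GU constrains only pairs within one component, and the intersection of a unanimous set with that component is unanimous there. Smaller components satisfy the redundancy assumption as well and have a smaller bound. We may therefore assume that $\mathcal H$ is connected and $k=n$.

The committees can be chosen greedily, since $\binom n2W\le2n^5$. Each summand of $x_j$ is at most $3n$, so $x\in X$.

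One reviewer changes at most two values of $p$, each by one. Make these changes one at a time, and consider a single value rising from $v$ to $v+1$; a decrease is the reverse step. For $w\le W$, we have $\beta(j,h)\ge w$ exactly when $h$ is reachable from $j$ along arcs with $p\ge w$. This set of arcs changes only for $w=v+1$. So every $\beta(j,h)$ that changes goes from $v$ to $v+1$. Its summand then changes only if $n^2$ divides $v+1+o(j,h)$, which holds for exactly one pair $(j,h)$. Hence adjacent profiles give vectors at distance at most 2.

Let $S$ be unanimous, and let $j\in S$ and $l\notin S$ be joined in $\mathcal H$. Since $p(j,l)=W$, we have $\beta(j,h)\ge\beta(l,h)$ for all $h$. Every path from $l$ to $j$ enters $S$ along an arc with $p=0$, so $\beta(l,j)=0$, whereas $\beta(j,j)=W$. Each summand differs from the corresponding $\beta/n^2$ by less than 1. Therefore
$$x_j-x_l\ge W/n^2-2n=n\ge\sqrt n.\qquad∎$$

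### 6.3 Proof of Proposition 4.3

Odd–even transposition sort sorts any $n$ items in $n$ rounds, and each round moves every item by at most one position (Knuth, 1998, Section 5.3.4).

If some ranking $\tau$ is reported by exactly $\lfloor m/2\rfloor+1+t$ reviewers with $t\ge0$, start from the identity ranking and run $t$ rounds of this sort toward $\tau$. Otherwise return the identity ranking. A unanimous profile has $t\ge n$, so it returns $\tau$.

If either of two adjacent profiles has $t\ge1$, then both have the same $\tau$ and their values of $t$ differ by at most one. Otherwise both return the identity ranking. ∎

### 6.4 Proof of Theorem 5.1

We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). It states that if $F$ is a square-integrable function of independent random variables $Y_1,\dots,Y_r$, then
$$\operatorname{Var}F\le\sum_{i=1}^r\mathbb E\operatorname{Var}\big(F\mid (Y_{i'})_{i'\ne i}\big).$$

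Relabel the papers so that $\mathcal K=[k]$. Each reviewer has either all or none of her papers in $[k]$. For $z\in\mathbb Z^k$, define a profile $\boldsymbol\pi(z)$ as follows. Reviewer $i$ gives each of her papers $j\in[k]$ the grade $\lfloor(z_j+i-1)/m\rfloor$. She ranks them by decreasing grade, with ties broken by index. Reviewers of other components report fixed rankings. This construction has two properties.

- Raising $z_j$ by one affects only the reviewer $i$ for whom $m$ divides $z_j+i$.
- If $z_j\ge z_l+m$, then all common reviewers rank $j$ above $l$.

For a real vector $z$, let $Z$ have independent coordinates $Z_j\in\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ with $\mathbb EZ_j=z_j$. Put $F_j=f_j(\boldsymbol\pi(Z))$ and $y_j(z)=\mathbb EF_j$. Each $y_j$ is continuous in $z$.

**Lemma 6.2.** There is $z\in\mathbb R^k$ with $z_1=0$ and $y_1(z)=\dots=y_k(z)$.

We prove the lemma in Section 6.4.1. Fix such a $z$. The positions $F_1,\dots,F_k$ are distinct integers, so
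$$\sum_{j=1}^k\operatorname{Var}F_j=\mathbb E\sum_{j=1}^k(F_j-y_1)^2\ge\frac1k\,\mathbb E\sum_{j<l}(F_j-F_l)^2\ge\frac{k(k^2-1)}{12}.\tag{4}$$

Let $V$ be the maximum of $\sum_{j\le k}(f_j(\boldsymbol\pi)-f_j(\boldsymbol\pi'))^2$ over adjacent profiles. Given all coordinates of $Z$ but one, the profile takes at most two values, and these are adjacent. The conditional variances of $F_1,\dots,F_k$ then sum to at most $V/4$. Applying the Efron–Stein inequality to $Z_2,\dots,Z_k$ bounds the left side of (4) by $(k-1)V/4$. Hence $V\ge k(k+1)/3$. This is the first claim, and it implies $\operatorname{Inf}(f)^2\ge(k+1)/3$.

The rounding of each $z_j$ affects at most one reviewer, who is determined by $z_j$. So the $m$ reports are independent. Given all reports but one, $F_j$ lies in an interval of length $\operatorname{Inf}(f)$. The Efron–Stein inequality applied to the reports gives $\operatorname{Var}F_j\le m\operatorname{Inf}(f)^2/4$. Together with (4), this yields $\operatorname{Inf}(f)^2\ge(k^2-1)/(3m)$. ∎

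#### 6.4.1 Proof of Lemma 6.2

Let $B=k(m+2)$. On the set $\{z\in[-B,B]^k:z_1=0\}$, consider the map that replaces each $z_j$ by $z_j+y_j(z)-y_1(z)$, clipped to $[-B,B]$. By Brouwer's theorem it has a fixed point $z$. At this point,
$$y_j>y_1\ \Rightarrow\ z_j=B,\qquad\qquad y_j<y_1\ \Rightarrow\ z_j=-B.\tag{5}$$

Suppose the $y_j$ are not all equal. Then some $|z_j|$ equals $B$, while $z_1=0$. So two consecutive values in the sorted list of coordinates differ by more than $m+2$. Let $S$ be the set of papers above this gap. In every outcome, $Z_j\ge Z_l+m$ for all $j\in S$ and $l\in[k]\setminus S$, so $S$ is unanimous.

Since $[k]$ is connected in $\mathcal H$, some $j\in S$ is joined to some $l\in[k]\setminus S$. GU gives $F_j<F_l$ in every outcome, and hence $y_j<y_l$. However, $z_j>-B$ and $z_l<B$, so (5) gives $y_j\ge y_1\ge y_l$. This is a contradiction. ∎

### 6.5 Proof of Proposition 5.2

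Form $q=\lfloor m/2\rfloor$ pairs of reviewers. Given sets $A_1,\dots,A_q\subseteq[n]$, let both members of pair $i$ rank $A_i$ above its complement. One orders each of these two parts by increasing index, and the other by decreasing index. Let $z_j$ be the number of sets containing $j$. If $m$ is odd, the remaining reviewer ranks by decreasing $z_j$, with ties broken by index.

The pairs contribute $q+z_j-z_l$ to the tally of $(j,l)$. So the output is a function $F(z)$ of $z\in\{0,\dots,q\}^n$ alone. By PU, $F_j(z)<F_l(z)$ whenever $z_j=q$ and $z_l=0$.

Round $z\in[0,q]^n$ to $Z$ as in Section 6.4, and let $y_j(z)=\mathbb EF_j(Z)$. Take a fixed point of the map that adds $y_j(z)-(n+1)/2$ to each $z_j$ and clips to $[0,q]$. The $y_j$ have average $(n+1)/2$. If they were not all equal, then some $j,l$ would satisfy $y_j>(n+1)/2>y_l$. This forces $z_j=q$ and $z_l=0$, contradicting PU. So every $y_j$ equals $(n+1)/2$.

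Every outcome of $Z$ has the form $w+\mathbf 1_A$, where $w_j=\min\{\lfloor z_j\rfloor,q-1\}$ and $A\subseteq[n]$. Realize $w$ by fixed sets $A_1,\dots,A_{q-1}$, and take $A_q=A$. Any two outcomes are then realized by profiles that differ in at most three reports. A paper that comes first in some outcome therefore has expected position at most $1+3\operatorname{Inf}(f)$. Since that expected position is $(n+1)/2$, the claim follows. ∎

### 6.6 Proof of Proposition 5.3

Fix a profile $\boldsymbol\pi$ and papers $j,l$ joined in $\mathcal H$. Moving $j$ to the top of every report that contains it changes at most $\lambda$ reports and makes $\{j\}$ unanimous. After this change, GU places $j$ above $l$. Hence $f_j(\boldsymbol\pi)-f_l(\boldsymbol\pi)\le2\lambda\operatorname{Inf}(f)$.

Sum this inequality along a shortest path from the last paper of the component in $f(\boldsymbol\pi)$ to its first paper. This gives $k-1\le2\lambda\Delta\operatorname{Inf}(f)$. ∎

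## 7. Discussion

We asked how well a unanimous review process can protect papers when it knows nothing about the reviewers' interests. Given enough reviews, the effect of one reviewer can be made a vanishing fraction of the ranking at every profile. On a connected review graph, no number of reviews brings it below order $\sqrt n$. Group unanimity is responsible for this barrier: it disappears under weak unanimity, and pairwise unanimity raises it by at most a polylogarithmic factor.

Several problems remain open.

- Can the factor $\log^8n$ be removed, and can the map of Theorem 4.1 be computed in polynomial time? With the present constants, the upper bounds are only asymptotically meaningful.
- Under total rankings, our lower bound stops decreasing at $m=n-1$, whereas our upper bound needs about $n^{5/2}$ reviewers. How many reviewers are needed to reach influence $\widetilde O(\sqrt n)$?
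- Suppose each reviewer has one known conflict, and only her influence on that paper is measured. How small can this influence be under pairwise unanimity?
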